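# The Exact Error Guarantee of the Fisher Ratio in Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic classifiers for high-dimensional Gaussian data are often tuned by maximizing a Fisher ratio, because the mean and variance of the discriminant are tractable while its distribution is not. We determine the misclassification rate that a given Fisher ratio guarantees. The answer rests on a sharp one-sided Chebyshev inequality: among polynomials of bounded degree and given mean and variance in any number of Gaussian variables, the probability of exceeding a level above the mean is maximized by a polynomial in *one* variable. For degree two we solve the problem explicitly at every such level, and find transitions at $\sqrt3-\sqrt2$, $1$ and $\sqrt3+\sqrt2$ standard deviations. In particular, with equal priors and the best threshold, a quadratic discriminant of Fisher ratio $\rho\ge2+\sqrt6$ has worst-case error exactly $\mathbb P[\chi_1^2>1+\rho]$. This value is approached with one covariance spike per class. Restricting attention to discriminants that maximize the Fisher ratio lowers it by at most a factor of two.

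## I. Introduction

The Fisher ratio compares the gap between the class means of a score with its spread within the classes. When the score is linear and the classes are Gaussian with a common covariance, it determines the misclassification rate. When the covariances differ, quadratic discriminant analysis (QDA) is preferred, and this link is lost. The score is then a weighted sum of noncentral chi-squared variables with weights of both signs.

The ratio nevertheless remains a convenient design criterion, as does the related deflection in detection theory [1]. Sifaou, Kammoun and Alouini [2] use it to build a QDA classifier for the spiked covariance model. As the error has no closed form, they maximize the asymptotic Fisher ratio and place the threshold midway between the mean scores. A later spiked classifier is tuned in a similar way [3]. This raises a question that appears not to have been addressed: *how large can the error of a quadratic classifier be, given only its Fisher ratio?*

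The available inequalities do not answer it.

- Cantelli's bound $1/(1+t^2)$ on a deviation of $t$ standard deviations, which underlies the minimax probability machine [4], ignores Gaussianity.
- Bernstein-type bounds for quadratic forms [5], [6], including a recent version with optimal Laplace-transform constants [7], are not attained as bounds on probabilities. The same holds for the bounds of [8], [9] in higher degree.
- Székely and Bakirov [10] found exact extremal probabilities for nonnegative quadratic forms with a prescribed *mean*.
- Hallman [11] found extremal spectra for indefinite forms under norm constraints, without a linear term and for deviations beyond a cutoff.

A QDA score is indefinite, has a linear term, and is often thresholded only one or two standard deviations from its mean.

In this work we obtain the exact variance-based bound for all Gaussian polynomials of a given degree, at every level above the mean. We evaluate it for quadratics and deduce the exact worst-case misclassification rate. We also show that moving the threshold of [2] improves the guaranteed error exponent by a factor $\sqrt2$.

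The proof reduces the problem to lines. Such reductions go back to Lovász and Simonovits [12] and were applied to polynomials in [13], [14]. They produce general log-concave measures on lines, and so lose the Gaussian constants. We need the measures to remain Gaussian. The idea that permits this is to localize only in directions that leave one chosen integral unchanged. It comes from stochastic localization [15], in the form used by Eldan, Koehler and Zeitouni [16] for Ising models. We give a short variational proof of the Gaussian version that we need.

Section II fixes the setting and Section III states the results. Section IV compares them numerically with earlier bounds, and Section V concludes. Proofs are in the appendices.

### A. Notations

Vectors and matrices are in boldface, and $\mathbf e_j$ is the $j$-th coordinate vector. The variable $Z$ is standard normal, with density $\varphi$ and upper tail $\bar\Phi$. The Hermite polynomials $H_k$ are monic, with $\mathbb E H_k(Z)^2=k!$. We often use the fact that a nonconstant polynomial of a standard Gaussian vector has no atoms.

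## II. Quadratic Discriminants and the Fisher Ratio

An observation $\mathbf x\in\mathbb R^p$ from class $\mathcal C_i$, $i\in\{0,1\}$, has law $\mathcal N(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$ with $\boldsymbol\Sigma_i\succ0$. The prior probabilities are $\pi_0,\pi_1$. A quadratic discriminant is a polynomial $W$ of degree at most two. Let $m_i$ and $v_i$ be its mean and variance in class $\mathcal C_i$, with $m_0>m_1$. We work with the square-root form of the Fisher ratio used in [2],

$$\rho=\frac{m_0-m_1}{\sqrt{v_0+v_1}} .$$

The classifier chooses $\mathcal C_0$ when $W(\mathbf x)>\tau$. Its class errors and global error are

$$\epsilon_0(\tau)=\mathbb P[W\le\tau\mid\mathcal C_0],\qquad \epsilon_1(\tau)=\mathbb P[W>\tau\mid\mathcal C_1],\qquad \epsilon=\pi_0\epsilon_0+\pi_1\epsilon_1 .$$

We consider the midpoint threshold of [2] and the standardized threshold familiar from [4]:

$$\tau_{\rm mid}=\frac{m_0+m_1}2,\qquad \tau^\star=\frac{\sqrt{v_1}\,m_0+\sqrt{v_0}\,m_1}{\sqrt{v_0}+\sqrt{v_1}} .$$

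In the spiked model, $\boldsymbol\Sigma_i=\sigma_i^2(\mathbf I+\sum_{j\le r_i}\lambda_{j,i}\mathbf v_{j,i}\mathbf v_{j,i}^T)$. With known means and spike directions, the discriminant of [2] is, up to a constant,

$$W(\mathbf x)=\sum_{i=0}^1\frac{(-1)^{i+1}}{2\sigma_i^2}(\mathbf x-\boldsymbol\mu_i)^T\Big(\mathbf I+\sum_{j\le r_i}w_{j,i}\mathbf v_{j,i}\mathbf v_{j,i}^T\Big)(\mathbf x-\boldsymbol\mu_i),\tag{1}$$

and the weights $w_{j,i}$ are chosen to maximize $\rho$.

*Remark.* In practice the means and directions in (1) are estimated. Conditionally on the training set, $W$ is still a quadratic polynomial of the test point. All upper bounds below therefore hold at every sample size, with $m_i$ and $v_i$ the conditional moments.

## III. Exact Guarantees

### A. A sharp tail inequality

For $d\ge1$ and $t\ge0$, define the univariate quantity

$$G_d(t)=\max\big\{\mathbb P[q(Z)\ge t]:\ \deg q\le d,\ \mathbb Eq(Z)=0,\ \mathbb Eq(Z)^2=1\big\}.\tag{2}$$

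The admissible polynomials form a compact set, and the probability is jointly continuous in $(q,t)$. Hence the maximum exists, and $G_d$ is continuous and nonincreasing. It tends to $G_d(\infty):=0$.

**Theorem 1.** *Let $\mathbf x$ be a Gaussian vector of any dimension, and let $f$ be a polynomial of degree at most $d$ with $\operatorname{var}f(\mathbf x)>0$. For every $t\ge0$,*

$$\mathbb P\Big[f(\mathbf x)-\mathbb Ef(\mathbf x)\ge t\sqrt{\operatorname{var}f(\mathbf x)}\Big]\le G_d(t).$$

*The bound is attained in dimension one.*

*Proof.* See Appendix I.

In every degree, this gives a formula that is correct within a factor of two for large $t$.

**Proposition 2.** *For $t>0$, let $z_d(t)$ be the smallest $z\ge0$ with $\sum_{k=1}^dH_k(z)^2/k!\ge t^2$. Then $G_d(t)\le2\bar\Phi(z_d(t))$. If $z_d(t)$ is at least the largest zero of $H_d$, then also $G_d(t)\ge\bar\Phi(z_d(t))$. For $d=2$ and $t\ge1$, both bounds hold with $z_2(t)=(2t^2-1)^{1/4}$.*

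*Proof.* See Appendix I.

For $G:=G_2$ the extremal problem can be solved completely.

**Theorem 3.** *We have*

$$G(t)=\begin{cases}
1-2\bar\Phi\big(\sqrt{1-\sqrt2\,t}\big), & 0\le t\le\sqrt3-\sqrt2,\\[2pt]
1-\bar\Phi(\ell-\delta)-\bar\Phi(\ell+\delta), & \sqrt3-\sqrt2<t<1,\\[2pt]
\bar\Phi(1), & t=1,\\[2pt]
\bar\Phi(\ell-\delta)+\bar\Phi(\ell+\delta), & 1<t<\sqrt3+\sqrt2,\\[2pt]
2\bar\Phi\big(\sqrt{1+\sqrt2\,t}\big), & t\ge\sqrt3+\sqrt2 .
\end{cases}$$

*Here $(\delta,\ell)$ is the unique solution with $\delta,\ell>0$ of*

$$\ell^2=1+\delta^2+s\sqrt{2+4\delta^2},\qquad \ell\tanh(\ell\delta)=\delta\Big(1+\frac{2s}{\sqrt{2+4\delta^2}}\Big),\tag{3}$$

*where $s=-t$ in the second case and $s=t$ in the fourth. In the five cases, the maximum is attained by the standardized version of $-Z^2$, $-(Z+\delta)^2$, $Z$, $(Z+\delta)^2$ and $Z^2$, respectively.*

*Proof.* See Appendix II.

*Remark.*

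- At $t=1$, no quadratic polynomial of a Gaussian vector exceeds its mean by one standard deviation more often than a Gaussian variable does.
- At $t=0$, applying the bound to $\pm f$ gives $\mathbb P[|Z|>1]\le\mathbb P[f\ge\mathbb Ef]\le\mathbb P[|Z|<1]$ for every nonconstant quadratic. The optimal constant $0.317\ldots$ replaces the constant $3/100$ obtained for indefinite forms in [17].

### B. Worst-case misclassification rate

**Theorem 4.** *Fix $\rho>0$. Let the suprema below range over all dimensions, all pairs of Gaussian classes, and all quadratic discriminants with Fisher ratio $\rho$.*

*(i) For the midpoint threshold,*

$$\sup\epsilon(\tau_{\rm mid})=\max_{0\le\theta\le\pi/2}\Big\{\pi_0G\Big(\frac{\rho}{2\cos\theta}\Big)+\pi_1G\Big(\frac{\rho}{2\sin\theta}\Big)\Big\}.$$

*(ii) At $\tau^\star$ both class errors are at most $G(\rho/\sqrt2)$, and*

$$\sup\ \inf_\tau\ \max\{\epsilon_0(\tau),\epsilon_1(\tau)\}=G(\rho/\sqrt2).$$

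*(iii) If $\pi_0=\pi_1$ and $\rho\ge\sqrt2$, then $\sup\inf_\tau\epsilon(\tau)=G(\rho/\sqrt2)$. For $\rho\ge2+\sqrt6$ this equals $\mathbb P[\chi_1^2>1+\rho]$.*

*The suprema do not change if $p\ge3$ is fixed and the classes are spiked with $r_0=r_1=1$ and $\sigma_0=\sigma_1$. Parts (i) and (ii) hold for discriminants of degree at most $d$, with $G_d$ in place of $G$.*

*Proof.* See Appendix III.

*Remark.* The value in (i) lies between $\frac12G(\rho/2)$ and $G(\rho/2)$, so it has order $\rho^{-1/2}e^{-\rho/(2\sqrt2)}$ for large $\rho$. The value in (ii) has order $\rho^{-1/2}e^{-\rho/2}$. Computing $\tau^\star$ requires only the variances that already enter the Fisher ratio.

### C. Effect of parameter optimization

One might hope that these worst cases come only from poorly designed discriminants. The next result shows otherwise. For $p\ge2$, $\kappa>1$ and $0<\sigma<1$, consider the spiked model with equal priors and

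$$\begin{aligned}
\boldsymbol\mu_0&=-\kappa\mathbf e_2, & \boldsymbol\Sigma_0&=\sigma^2\mathbf I+(1-\sigma^2)\mathbf e_2\mathbf e_2^T,\\
\boldsymbol\mu_1&=-\kappa\mathbf e_1, & \boldsymbol\Sigma_1&=\sigma^2\mathbf I+(1-\sigma^2)\mathbf e_1\mathbf e_1^T .
\end{aligned}\tag{4}$$

**Proposition 5.** *(i) In model (4), let $W^\star$ maximize the Fisher ratio over all quadratic discriminants. For small $\sigma$ it has the form (1), up to scale and an additive constant. As $\sigma\to0$, its Fisher ratio tends to $\rho=\sqrt{\kappa^4+1}$ and the Bayes error tends to zero. Its error at $\tau_{\rm mid}=\tau^\star$, and its infimum over all thresholds, both tend to*

$$\bar\Phi(\kappa)+\bar\Phi\Big(\kappa+\frac{2\kappa}{\kappa^2-1}\Big).$$

*The ratio of this limit to $G(\rho/\sqrt2)$ is at least $1/2$. It tends to $\frac12\sqrt e\,(1+e^{-2})\approx0.936$ as $\kappa\to\infty$.*

*(ii) Let $B(\rho)$ be the supremum of the equal-prior Bayes error over Gaussian pairs that admit a quadratic discriminant with Fisher ratio at least $\rho$. There are absolute constants $c,c'>0$ such that, for large $\rho$,*

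$$c\,\rho^{-1}e^{-\rho/2}\le B(\rho)\le c'\rho^{-1/2}e^{-\rho/2}.$$

*Proof.* See Appendix IV.

Thus a Fisher ratio $\rho$ certifies the error exponent $\rho/2$ and no more, even for the Bayes classifier. A normal approximation of the score with equal variances would suggest $\rho^2/4$.

## IV. Numerical Comparison

The tables contain rounded evaluations of the formulas, and no proof relies on them. The Bernstein-type bound is that of [5], [6] expressed through the variance alone, namely $e^{-x}$ at $t=\sqrt2(x+\sqrt x)$.

**Table I.** Bounds on the probability that a Gaussian quadratic exceeds its mean by $t$ standard deviations.

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ | $t=5$ |
|---|---|---|---|---|---|
| Bernstein-type | 0.80 | 0.54 | 0.34 | 0.21 | 0.12 |
| Cantelli | 0.50 | 0.20 | 0.10 | 0.059 | 0.038 |
| Exact, $G(t)$ | **0.16** | **0.052** | **0.022** | **0.0099** | **0.0045** |

**Table II.** Fisher ratio required for a target error at the threshold $\tau^\star$.

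| | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|
| Cantelli | 14.1 | 44.7 | 141 |
| Bernstein-type | 13.5 | 19.1 | 24.5 |
| Exact | **5.63** | **9.83** | **14.1** |
| Normal approximation (not a guarantee) | 3.29 | 4.37 | 5.26 |

## V. Conclusion

We determined the error that the Fisher ratio guarantees for quadratic discriminants of Gaussian data. The underlying tail problem is one-dimensional in every degree and has an explicit solution in degree two. The worst case already occurs in the spiked model, and maximizing the ratio does little to avoid it. Two finer questions remain open here: the exact value in Theorem 4(iii) for $\rho<\sqrt2$, and the power of $\rho$ in Proposition 5(ii).

## Appendix I. Proofs of Theorem 1 and Proposition 2

The following lemma is the Gaussian counterpart of the decomposition in [16].

**Lemma 6.** *Let $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_p)$. Let $F$ be bounded and continuous on $\mathbb R^p$, and let $R$ be a nonnegative polynomial. For every $\varepsilon>0$ there are $\mathbf a,\mathbf u\in\mathbb R^p$ such that*

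$$|\mathbb EF(\mathbf a+Z\mathbf u)-\mathbb EF(\mathbf z)|\le\varepsilon,\qquad \mathbb ER(\mathbf a+Z\mathbf u)\le\mathbb ER(\mathbf z)+\varepsilon .$$

*Proof.* Put $\eta=\varepsilon/(2p)$ and $L=(\mathbb ER(\mathbf z)+\varepsilon)/\varepsilon^2$. For $\mathbf x\sim\mathcal N(\mathbf a,\mathbf C)$ with $\mathbf C\succeq0$, define

$$U(\mathbf a,\mathbf C)=\mathbb ER(\mathbf x)+L\big(\mathbb EF(\mathbf x)-\mathbb EF(\mathbf z)\big)^2+\eta\big(\|\mathbf a\|^2+2\operatorname{tr}\mathbf C\big).$$

This function is continuous and coercive, so it has a minimizer $(\mathbf a,\mathbf C)$. Its three terms are nonnegative, and

$$U(\mathbf a,\mathbf C)\le U(\mathbf 0,\mathbf I)=\mathbb ER(\mathbf z)+\varepsilon .$$

The minimizing law therefore satisfies both inequalities of the lemma. It remains to show that $\mathbf C$ has rank at most one.

Suppose that its rank is $k\ge2$. Write $\mathbf x=\mathbf a+\mathbf B\mathbf g$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_k)$ and $\mathbf B$ has full column rank. Choose a unit vector $\mathbf n\in\mathbb R^k$ orthogonal to $\mathbb E[F(\mathbf x)\mathbf g]$. Set $\zeta=\mathbf n^T\mathbf g$ and $\mathbf b=\mathbf B\mathbf n\ne\mathbf 0$.

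For $|h|<1$, change the law of $\zeta$ to $\mathcal N(h,1-h^2)$, leaving the orthogonal part of $\mathbf g$ unchanged. Then $\mathbf x$ has parameters

$$(\mathbf a_h,\mathbf C_h)=(\mathbf a+h\mathbf b,\ \mathbf C-h^2\mathbf b\mathbf b^T).$$

By Mehler's formula, the density of the new law with respect to the old one is

$$\sum_{j\ge0}\frac{h^j}{j!}H_j(1)H_j(\zeta)=1+h\zeta+O(|h|^3)\quad\text{in }L^2 .$$

The second-order term vanishes because $H_2(1)=0$.

Since $\mathbb E[F(\mathbf x)\zeta]=0$, the expectation of $F$ changes by $O(|h|^3)$. That of $R$ changes by $h\,\mathbb E[R(\mathbf x)\zeta]+O(|h|^3)$. Averaging over $\pm h$ gives

$$\tfrac12\big[U(\mathbf a_h,\mathbf C_h)+U(\mathbf a_{-h},\mathbf C_{-h})\big]=U(\mathbf a,\mathbf C)-\eta h^2\|\mathbf b\|^2+O(|h|^3).$$

For small $h\ne0$ this contradicts minimality. ∎

*Proof of Theorem 1.* After an affine substitution and a normalization, we may assume $\mathbf x=\mathbf z$, $\mathbb Ef=0$ and $\mathbb Ef^2=1$. Let $0<t<t'$, and let $\psi:\mathbb R\to[0,1]$ be continuous and zero on $(-\infty,t']$. Apply Lemma 6 with

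$$F=\psi(f),\qquad R=(f+1/t)^2 .$$

The restriction $q(Z)=f(\mathbf a+Z\mathbf u)$ has degree at most $d$. Its mean $M$ and standard deviation $S$ satisfy

$$(M+1/t)^2+S^2\le1+t^{-2}+\varepsilon .$$

By the Cauchy–Schwarz inequality,

$$M+tS\le\sqrt{1+t^2}\,\sqrt{1+t^{-2}+\varepsilon}-1/t .$$

The right side tends to $t$ as $\varepsilon\to0$. For small $\varepsilon$ we thus have $M+tS<t'$, and

$$\mathbb E\psi(f)-\varepsilon\le\mathbb E\psi(q(Z))\le\mathbb P[q(Z)>M+tS]\le G_d(t).$$

The last step is (2) if $S>0$. If $S=0$, the probability is zero.

Let $\varepsilon\to0$, then let $\psi$ increase to the indicator of $(t',\infty)$, and then let $t'\downarrow t$. This yields $\mathbb P[f>t]\le G_d(t)$. Letting $t\downarrow0$ covers $t=0$. Since $f$ has no atoms, the theorem follows. ∎

*Proof of Proposition 2.* Let $K(z)=\sum_{k=1}^dH_k(z)^2/k!$, an even function, and write $z_*=z_d(t)$. Expanding an admissible $q$ in Hermite polynomials and applying Cauchy–Schwarz gives $q(z)^2\le K(z)$. Hence $q(Z)\ge t$ forces $|Z|\ge z_*$, which is the upper bound.

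Under the additional hypothesis, $z_*>0$ and so $K(z_*)=t^2$. The polynomial

$$q(z)=\frac1t\sum_{k=1}^d\frac{H_k(z_*)H_k(z)}{k!}$$

is then admissible, and $q(z_*)=t$. By interlacing of zeros, each $H_k$ with $k\le d$ is nonnegative and nondecreasing on $[z_*,\infty)$. Thus $q\ge t$ there, which is the lower bound. For $d=2$ we have $K(z)=(z^4+1)/2$, and the largest zero of $H_2$ is $1$. ∎

## Appendix II. Proof of Theorem 3

For $\delta\ge0$ put

$$y=\sqrt{2+4\delta^2},\qquad X_\delta=\frac{(Z+\delta)^2-1-\delta^2}{y},\qquad J_s(\delta)=\mathbb P[X_\delta\ge s].$$

Every admissible quadratic has the law of $Z$ or of some $\pm X_\delta$. Moreover $J_s(\delta)\to\bar\Phi(s)$ as $\delta\to\infty$. Hence

$$G(t)=\max\Big\{\sup_\delta J_t(\delta),\ 1-\inf_\delta J_{-t}(\delta)\Big\}.\tag{5}$$

### A. The derivative of $J_s$

Let $\ell^2=1+\delta^2+sy=(y^2+4sy+2)/4$. Where this expression is nonpositive, $J_s=1$. Elsewhere take $\ell>0$, so that $J_s=\bar\Phi(\ell-\delta)+\bar\Phi(\ell+\delta)$. With primes denoting derivatives in $\delta$,

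$$J_s'=\big[\varphi(\ell-\delta)+\varphi(\ell+\delta)\big]\big(\tanh(\ell\delta)-\ell'\big),\qquad \ell\ell'=\delta(1+2s/y).\tag{6}$$

So (3) describes the critical points with $\delta,\ell>0$. Direct calculation also gives

$$\ell\ell''=1-\ell'^2+4s/y^3,\qquad \ell(\ell'-\ell\delta)=-\delta^3(y+4s)/y.\tag{7}$$

Define

$$N(y)=y^2\big[\ell^2-\delta^2(1+2s/y)^2\big]=(1-s^2)y^2+2sy+2s^2 .$$

Wherever $\ell^2>0$, this equals $y^2\ell^2(1-\ell'^2)$. If $N>0$, then $\ell^2>0$ and $|\ell'|<1$, and $J_s'$ has the sign of

$$\Lambda=\ell\delta-\operatorname{artanh}\ell' .$$

From (6) and (7),

$$2yN\ell\,\Lambda'=(y^3+3sy^2-2y-2s)N-2s(y^2+4sy+2)=(y^2-2)D(y),$$

where

$$D(y)=(1-s^2)y^3+(5s-3s^3)y^2+8s^2y+2s(1+s^2).$$

Thus $\Lambda'$ has the sign of $D$ when $\delta>0$ and $N>0$. We will use

$$N(\sqrt2)=2(1+\sqrt2s),\qquad D(\sqrt2)=2\sqrt2\,(1+\sqrt2s)\big[3-(s-\sqrt2)^2\big],$$

$$\frac{dD}{dy}=(y+2s)\big[3(1-s^2)y+4s\big].\tag{8}$$

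If $N(\sqrt2)>0$, then $\Lambda=0$ at $\delta=0$.

### B. The case $s\ge0$

Suppose $0\le s\le1$. Then $N$ and $D$ are positive, so $J_s$ is strictly increasing.

Suppose $s>1$. Then $N$ has exactly one root $y_N>\sqrt2$. For $y\ge y_N$ we have $\ell'\ge1$, so $J_s'<0$. Also $\Lambda\to-\infty$ as $y\uparrow y_N$, and $D(y)/y^2$ is strictly decreasing.

- If $s\ge\sqrt3+\sqrt2$, then $D(\sqrt2)\le0$. Hence $\Lambda<0$ on $(\sqrt2,y_N)$, and $J_s$ is maximal at $\delta=0$.
- If $1<s<\sqrt3+\sqrt2$, then $D(\sqrt2)>0$. Hence $\Lambda$ increases from zero and then decreases to $-\infty$. So $J_s$ has exactly one positive critical point, which is its global maximum.

### C. The case $s=-t<0$

Suppose $t\ge1$. For $\sqrt2\le y\le2t$ we have $4\ell^2\le2-y^2\le0$. So $\ell^2>0$ forces $y>2t$. There $\ell'>0$ and $N=(1-t^2)y^2-2t(y-t)<0$, so $\ell'>1$. Hence $J_{-t}$ is nonincreasing, and $1-\inf J_{-t}=\bar\Phi(t)$.

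Suppose $0<t\le\sqrt3-\sqrt2$. The discriminant of $N$ is $4t^2(2t^2-1)<0$, so $N>0$. We have $D(\sqrt2)\ge0$. Since $4t<\sqrt2$ and $3(1-t^2)>1$, (8) shows that $D$ is strictly increasing. Hence $J_{-t}$ is minimal at $\delta=0$.

Finally, suppose $\sqrt3-\sqrt2<t<1$. If $t\ge1/\sqrt2$, the larger root of $N$ is

$$y_N=\frac{t\,(1+\sqrt{2t^2-1})}{1-t^2},$$

and $N\le0$ on $[\sqrt2,y_N]$ by convexity. If $t<1/\sqrt2$, then $N>0$ everywhere and we set $y_N=0$. Let $y_0=\max\{\sqrt2,4t,y_N\}$.

On $\sqrt2<y\le y_0$ we have $J_{-t}'<0$ wherever $\ell^2>0$. Indeed, if $y\le4t$, then (7) gives $\ell'\ge\ell\delta>\tanh(\ell\delta)$. If $4t<y\le y_N$, then $\ell'>0$ and $N\le0$, so $\ell'\ge1$.

On $y>y_0$ we have $N>0$, and three further facts hold.

1. *$\Lambda$ is initially negative.* If $y_0=\sqrt2$, then $t\le\sqrt2/4$, so $\Lambda$ starts at zero and $D(\sqrt2)<0$. If $y_0>\sqrt2$, then $\ell^2>0$ at $y_0$ because $y_0\ge4t$. Thus $J_{-t}'<0$ at $y_0$, and by continuity just beyond it.
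2. *$D$ is strictly increasing.* By (8) it suffices to check $3(1-t^2)y>4t$. For $t^2\le2/3$ this follows from $y>4t$. For $t^2>2/3$ it follows from $(1-t^2)y_N>t(1+1/\sqrt3)$.
3. *$\Lambda\to\infty$ as $\delta\to\infty$.* Here $\ell\delta\sim\delta^2$, while $1-\ell'^2\sim(1-t^2)/\delta^2$ gives $\operatorname{artanh}\ell'=O(\log\delta)$.

By the second fact, $\Lambda'$ changes sign at most once, from negative to positive. With the other two, this shows that $\Lambda$ has exactly one zero. So $J_{-t}$ has exactly one critical point with $\delta,\ell>0$, which is its global minimum.

### D. Combining the cases

For $t\le1$ the first term in (5) equals $\bar\Phi(t)$. For $t\ge1$ the second does. Each term is always at least $\bar\Phi(t)$, by letting $\delta\to\infty$. Hence $G(t)=1-\inf J_{-t}$ for $t\le1$ and $G(t)=\sup J_t$ for $t\ge1$. The extremizers found above give the five formulas. ∎

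## Appendix III. Proof of Theorem 4

*Upper bounds.* For $m_1\le\tau\le m_0$, Theorem 1 applied to $-W$ and $W$ gives

$$\epsilon_0(\tau)\le G\Big(\frac{m_0-\tau}{\sqrt{v_0}}\Big),\qquad \epsilon_1(\tau)\le G\Big(\frac{\tau-m_1}{\sqrt{v_1}}\Big).$$

Write $(\sqrt{v_0},\sqrt{v_1})=\sqrt{v_0+v_1}\,(\cos\theta,\sin\theta)$. At $\tau_{\rm mid}$ the two arguments are those in (i). At $\tau^\star$ both equal $\rho/(\cos\theta+\sin\theta)\ge\rho/\sqrt2$. This proves all the upper bounds.

*A spiked construction.* Fix $0<\theta<\pi/2$ and polynomials $q_0,q_1$ admissible in (2). For $0<\sigma<1$, take

$$\boldsymbol\Sigma_i=\sigma^2\mathbf I+(1-\sigma^2)\mathbf e_{i+1}\mathbf e_{i+1}^T,\qquad \boldsymbol\mu_0=h\mathbf e_3,\qquad \boldsymbol\mu_1=\mathbf 0,$$

$$W(\mathbf x)=-\cos\theta\;q_0(x_1)+\sin\theta\;q_1(x_2)+x_3 .$$

Changing $h$ shifts $m_0$ and leaves $m_1,v_0,v_1$ unchanged. We can therefore choose $h$ so that the Fisher ratio is exactly $\rho$.

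As $\sigma\to0$, the variable $W-m_0$ converges in $L^2$ to $-\cos\theta\,q_0(Z)$ in class $\mathcal C_0$. Likewise $W-m_1$ converges to $\sin\theta\,q_1(Z)$ in class $\mathcal C_1$. Consequently $m_0-m_1\to\rho$. The limits have no atoms, so the distribution functions converge uniformly.

*Part (i).* Choose $q_0$ and $q_1$ extremal at the levels $\rho/(2\cos\theta)$ and $\rho/(2\sin\theta)$. The error at $\tau_{\rm mid}$ tends to the expression in braces. The endpoints $\theta=0,\pi/2$ follow by continuity.

*Part (ii).* Let $\theta=\pi/4$ and $t=\rho/\sqrt2$, and take $q_0=q_1=q$ extremal at $t$. Put $T(u)=\mathbb P[q(Z)\ge u]$. At $\tau=\tau_{\rm mid}+\xi/\sqrt2$, the class errors converge to $T(t-\xi)$ and $T(t+\xi)$, uniformly in $\xi$. One of these is at least $T(t)=G(t)$.

Nothing so far has used $d=2$.

*Part (iii).* Now $t\ge1$, so by Theorem 3 we may take $q(Z)=Z$ or $q(Z)=X_\delta$. For any such $q$ we claim that

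$$T(t-\xi)+T(t+\xi)\ge2T(t)\qquad\text{for all }\xi\ge0,\ t\ge1.\tag{9}$$

There is a point $t_0\le0$ such that $T(t_0)\ge1/2$ and $T$ is convex on $[t_0,\infty)$. For $Z$, take $t_0=0$. For $X_\delta$, take the level at which $(Z+\delta)^2=\delta^2$. Indeed, $\mathbb P[|Z+\delta|\ge\delta]\ge1/2$, and the density

$$\frac{\varphi(\sqrt u-\delta)+\varphi(\sqrt u+\delta)}{2\sqrt u}$$

of $(Z+\delta)^2$ decreases for $u>\delta^2$.

If $t-\xi\ge t_0$, then (9) follows from convexity. Otherwise $T(t-\xi)\ge1/2>2\bar\Phi(1)\ge2T(t)$, by Theorem 3. This proves (9) and the lower bound in (iii). Finally, $\rho\ge2+\sqrt6$ is equivalent to $t\ge\sqrt3+\sqrt2$, where $G(t)=2\bar\Phi(\sqrt{1+\rho})$. ∎

## Appendix IV. Proof of Proposition 5

*Part (i).* On quadratic polynomials modulo constants, $m_0-m_1$ is a nonzero linear functional and $v_0+v_1$ is a positive definite form. The maximizer of the Fisher ratio is therefore unique up to positive scale and constants.

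In model (4), averaging $W$ over $x_3,\dots,x_p$ preserves the means and does not increase the variances. So $W^\star$ depends only on $(x_1,x_2)$. The map $W(x_1,x_2)\mapsto-W(x_2,x_1)$ preserves both $m_0-m_1$ and $v_0+v_1$. By uniqueness, $W^\star$ may be taken antisymmetric, and so has the form

$$W=a\big[(x_1+\kappa)^2-(x_2+\kappa)^2\big]+b\,(x_1-x_2).$$

For such a discriminant $\tau_{\rm mid}=\tau^\star=0$, and

$$\begin{aligned}
m_0=-m_1&=a(\kappa^2+\sigma^2-1)+b\kappa,\\
v_0=v_1&=2a^2(1+\sigma^4)+b^2+\sigma^2(2a\kappa+b)^2 .
\end{aligned}\tag{10}$$

The variance form remains positive definite at $\sigma=0$. Hence the maximizing direction converges to $(a,b)=((\kappa^2-1)/2,\ \kappa)$, and the squared ratio $2m_0^2/v_0$ converges to $\kappa^4+1$. For small $\sigma$ we have $b>0$, so we may scale to $b=\kappa$. Then $W^\star/\sigma^2$ is (1) with both weights equal to $2a$.

In class $\mathcal C_1$, the score converges in $L^2$ to

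$$(Z-\kappa)\Big[\frac{\kappa^2-1}{2}(Z+\kappa)+\kappa\Big].$$

Its roots are $\kappa$ and $-\kappa-2\kappa/(\kappa^2-1)$. Together with the symmetry between the classes, this gives the stated error.

After standardization this limit is some $X_\delta$, and the threshold lies at the level $\rho/\sqrt2>1$. By (9) and uniform convergence, no other threshold does better in the limit. On the other hand, the rule that chooses $\mathcal C_0$ when $|x_1|<|x_2|$ has error tending to zero, and hence so does the Bayes rule.

Since $z_2(\rho/\sqrt2)=\kappa$, Proposition 2 gives $G(\rho/\sqrt2)\le2\bar\Phi(\kappa)$. So the ratio is at least $1/2$. As $\kappa\to\infty$ we have $\rho-\kappa^2\to0$. Using $\bar\Phi(x)\sim\varphi(x)/x$, the limiting error is asymptotic to $(1+e^{-2})\bar\Phi(\kappa)$, while $G(\rho/\sqrt2)\sim2e^{-1/2}\bar\Phi(\kappa)$.

*Part (ii).* The upper bound follows from Theorems 3 and 4(ii).

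For the lower bound, use (4) with $p=2$, $\kappa^2=\rho+3$ and $\sigma=\kappa^{-2}$. By (10), the choice $(a,b)=(1,0)$ has Fisher ratio

$$\frac{\kappa^2-1+\sigma^2}{\sqrt{1+\sigma^4+2\kappa^{-2}}}=\kappa^2-2+o(1),$$

which exceeds $\rho$ when $\rho$ is large. On the square $[-\sigma,\sigma]^2$, both class densities are at least $\varphi(\kappa+\sigma)\varphi(1)/\sigma$. The Bayes error is half the integral of the smaller density, so it is at least

$$2\sigma\,\varphi(1)\,\varphi(\kappa+\sigma)\ge c\,\rho^{-1}e^{-\rho/2}.\qquad∎$$
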